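# Finding the Clusters of SCAD Pairwise Fusion Is Hard Even for Scalar Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Federated Learning (FL) by pairwise fusion drives a nonconvex objective to stationarity and then reads off the clusters. The FPFC method has an O(1/K) guarantee for the first step, but no bound on the work needed to reach the final clusters. We show that no algorithm has a polynomial bound unless CLS = FP. Fix any SCAD parameter a > 3, and let the smoothing parameter and the clustering threshold be at most a small constant times the penalty level. Then finding the clusters of any stationary point is CLS-hard, and finding those of any local minimizer is PLS-hard. For the smoothed objective, finding an ε-stationary point with ε given in binary is CLS-complete. These worst-case results hold when every device has one scalar parameter and a strongly convex quadratic loss with curvature at most 1.

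## Introduction

Pairwise fusion was proposed as a way to find groups without specifying their number. Ma and Huang (2017) use concave fusion penalties for subgroup analysis. FPFC (Yu et al. 2022, 2023) applies a smoothed SCAD penalty in FL, bounds the averaged squared residuals after K rounds by O(1/K), and clusters the devices after convergence. But a small residual does not locate the limit. One might hope for a cost polynomial in log(1/ε), since first-order methods converge linearly near a solution of SCAD-penalized least squares (Li and Pong 2018).

Existing hardness results do not exclude this. Chen et al. (2017) treat global minimization with concave penalties and an arbitrary design matrix. Manthey et al. (2024) prove PLS-completeness for discrete clustering heuristics in unbounded dimension. Fearnley et al. (2024) prove CLS-completeness for quadratic programs, where each pair of variables has its own coefficient. Scalar fusion has no such freedom: all pairs share one penalty, and their interactions are determined by positions on a line. Indeed, a related univariate problem that penalizes only consecutive gaps can be solved exactly by dynamic programming (Stokell, Shah, and Tibshirani 2021).

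In this paper, we show that scalar fusion nevertheless simulates every box-constrained quadratic program. To our knowledge, this is the first hardness result for stationary points or local minimizers of the fusion objective in any dimension.

## Approach

Consider m devices with parameters $\omega_i\in\mathbb R$. The FPFC objective is

$$F(\omega)=\sum_{i=1}^m f_i(\omega_i)+\frac1{2m}\sum_{i=1}^m\sum_{j=1}^m \tilde g(|\omega_i-\omega_j|),$$

where

$$\tilde g'(t)=\begin{cases}\lambda t/\xi,&0\le t<\xi\\ \lambda,&\xi\le t\le\lambda\\ (a\lambda-t)/(a-1),&\lambda<t\le a\lambda\\ 0,&t>a\lambda.\end{cases}$$

We also allow $\xi=0$, which gives the exact SCAD penalty (Fan and Li 2001). Stationarity is then understood with a subgradient for each tied pair. The *clusters* of $\omega$ are the connected components of the graph that joins i and j when $|\omega_i-\omega_j|\le\nu$.

**Assumption 1.** The rationals $a>3$, $\lambda>0$, $\xi$ and $\nu$ are fixed, and $0\le\xi\le\nu\le\kappa\lambda$, where $\kappa=\min\{1,a-3\}/160$.

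This includes the customary choice $a=3.7$.

**Assumption 2.** $f_i(\omega_i)=\frac{h_i}2(\omega_i-y_i)^2$, where $h_i$ and $y_i$ are rationals given in binary, $\frac1{(a-1)m}\le h_i\le1$, and $|y_i|\le5a\lambda m$.

These losses meet the smoothness and boundedness assumptions of FPFC with $L_f=1$.

**Theorem 1.** *Suppose Assumptions 1–2 hold.*

1. *It is CLS-hard to output the clusters of some stationary point of F. It is also CLS-hard to output a vector within $\ell_\infty$-distance $\kappa\lambda$ of some stationary point.*
2. *Both tasks are PLS-hard if "stationary point" is replaced by "local minimizer".*
3. *If $\xi>0$, computing an exact stationary point is CLS-complete. So is computing $\omega$ with $\|\nabla F(\omega)\|\le\varepsilon$, where $\varepsilon>0$ is given in binary.*

We use four known facts.

- **(F1)** Finding an exact KKT point of a rational quadratic polynomial over a box is CLS-complete (Fearnley et al. 2024).
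- **(F2)** In a graph with nonnegative integer weights, finding a cut that no single vertex move enlarges is PLS-complete (Schäffer and Yannakakis 1991).
- **(F3)** Finding an ε-KKT point over a box is in CLS when the function and its gradient are Lipschitz and given by well-behaved arithmetic circuits (Fearnley et al. 2022).
- **(F4)** If a system of non-strict rational linear inequalities of bit size B can be satisfied up to a small enough error $2^{-\mathrm{poly}(B)}$, then it has an exact solution, computable in polynomial time (Schrijver 1986).

The theorem follows from a simulation result.

**Proposition 1.** *Suppose Assumption 1 holds. Given a symmetric $Q\in\mathbb Q^{n\times n}$, $c\in\mathbb Q^n$ and a rational $\eta\in(0,1)$, one can construct in polynomial time an instance satisfying Assumption 2 with the following property. For every stationary point $\omega$, there are $t\in\mathbb R^n$ and disjoint sets $I^+,I^-\subseteq[n]$ such that:*

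*(a) $|t_j|\le1+\eta$ for all j, and $|t_j\mp1|\le\eta$ for $j\in I^\pm$.*

*(b) $\pm(Qt+c)_j\ge-\eta$ for $j\notin I^\pm$.*

*(c) From the clusters of $\omega$, or from a vector within $\ell_\infty$-distance $\kappa\lambda$ of $\omega$, one can read off a set J with $I^+\subseteq J\subseteq[n]\setminus I^-$.*

*(d) If $\omega$ is a local minimizer and $Q_{jj}\le-\eta$, then $j\in I^+\cup I^-$.*

The losses control only the diagonal of the Hessian. We first choose this diagonal so that the Hessian has an n-dimensional kernel. We then show that small diagonal changes produce any quadratic form on the kernel. This step is in the spirit of the transversality method of Colin de Verdière (1988). The main difficulty is to obtain such a kernel from points on a line.

## Proofs

Rescaling $\omega,y,\xi,\nu$ lets us take $\lambda=1$. Let $\chi$ be the odd extension of $(a-1)\tilde g'$, with $\chi(0)=[1-a,a-1]$ if $\xi=0$. Then $|\chi|\le a-1$, and $\chi(t)+t$ is nondecreasing. With $k_i=m(a-1)h_i$, stationarity reads

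$$k_i(\omega_i-y_i)+\sum_j\chi(\omega_i-\omega_j)=0,\tag{1}$$

where values at ties are chosen antisymmetrically. Constants and polynomials below may depend on a and $\xi$.

**Layout.** Put $N=3n$, $\tau=32\kappa$ and $r=4\kappa$, so that $a\ge3+5\tau$ and $\tau\le1/5$. Let $\sigma=\xi/(2N)$ if $\xi>0$, and $\sigma=\kappa/(2N)$ otherwise.

We place n blocks of *sites* on the line and write $p_g$ for the position of site g. Block j has origin $o=3(j-1)(a-\sigma/2)$. It contains three *layers* A, B, C of N sites each, at

$$A_i:\ o+i\sigma,\qquad B_i:\ o+a-\sigma/2+i\sigma,\qquad C_i:\ o+2a-\sigma+i\sigma.$$

Call two sites *adjacent* if their distance lies in $(1,a)$, where $\chi'=-1$. Site i of a layer is adjacent to site $i'$ of the next layer exactly when $i'\le i$. This also holds between blocks. The matrix $S_{i'i}=\mathbf 1[i'\le i]$ satisfies $\|S^{-1}\|\le2$.

Each block also contains the following sites, whose neighbors all lie in the same block.

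| Site | Position minus o | Adjacent to |
|---|---|---|
| $P_i$, $1\le i<N$ | $1+(i+\frac12)\sigma$ | $A_1,\dots,A_i$, B, Y |
| E | $1+\tau$ | A, B, Y |
| Y | $2+3\tau$ | A, B, P, E, $E^\pm$, X |
| X | $a+1+2\tau$ | B, C, Y, Z, $Z^\pm$ |
| Z | $2a-1-\tau$ | B, C, X |
| $E^\pm$ | $1+\tau\pm(r+\xi)$ | same as E |
| $Z^\pm$ | $2a-1-\tau\pm(r+\xi)$ | same as Z |

We call $E^\pm$ and $Z^\pm$ the *guards* of E and Z. The sites E and Z are *soft*, and all other sites are *stiff*. We write $Z_j$, $Z_j^\pm$ and $C^j$ to indicate block j.

Let $\Gamma_{gh}=-\chi'(p_g-p_h)$ for $g\ne h$, and $\Gamma_{gg}=0$. This entry is 1 for adjacent sites. If $\xi>0$, it is $-(a-1)/\xi$ for two sites of the same layer or the same group P. All other entries are zero. Let $R=O(N)$ bound the absolute row sums of $\Gamma$.

Below, $s=1/\mathrm{poly}(n)$ is a sufficiently small rational.

**Lemma 1.** *There are a diagonal matrix $\Delta$ and vectors $u^1,\dots,u^n$ in the kernel of $H=\Delta+\Gamma$ such that:*

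*(i) $0<\Delta_g\le2s^{-3}$ for all g, $\Delta_E\ge0.9$, and $\Delta_g\ge1/(3s)$ for stiff g.*

*(ii) $u^j$ vanishes on the blocks before j, and $|u^j|\ge s^3$ on $C^j$. Moreover, $u^j(Z_k)=\mathbf 1[j=k]$ and $u^j(Z_k^\pm)=s^3\mathbf 1[j=k]$.*

*(iii) The matrix with columns $u^1|_{C^n},\dots,u^n|_{C^n}$ has least singular value at least $2^{-\mathrm{poly}(n)}$.*

*Proof.* We first note a consequence of (i). Distinct E sites are not coupled. Suppose x vanishes on the Z sites, has norm $\alpha$ on the E sites, and has norm $\beta$ on the stiff sites. For small s,

$$x^\top Hx\ge0.9\alpha^2-2R\alpha\beta+\Big(\frac1{3s}-R\Big)\beta^2\ge\frac12\|x\|^2.\tag{2}$$

No coupling jumps over an A layer or a C layer. Hence values v on such a layer have a unique *extension* u to the sites on its right that vanishes on the Z sites there and satisfies $(Hu)_g=0$ on the others. By (2), the new values have norm at most $2R\|v\|$. The extension uses $\Delta$ only to the right of the layer.

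*Construction.* We treat the blocks in the order $j=n,\dots,1$. Take $\pi\in\{\mathbf 1,\mathbf 1+e_1,\dots,\mathbf 1+e_N\}$, to be chosen below. On block j, give $u^j$ the values

$$Z=1,\quad X=-s,\quad Y=s^2,\quad E=-s^2+(N+2)s^3,\quad Z^\pm=s^3,$$

$$A_i=0,\quad B_i=P_i=E^\pm=-s^3,\quad C_i=-s^3\pi_i.$$

Set $u^j=0$ on earlier blocks, and use the extension from $C^j$ on later blocks.

These values cancel exactly on layer A. Summing over P, then E and its guards, then Y, and then B gives

$$(\Gamma u^j)_{A_i}=-(N-i)s^3+(-s^2+Ns^3)+s^2-is^3=0.$$

Put $\Delta_{A_i}=1/s$. At every other site of block j, put $\Delta_g=-(\Gamma u^j)_g/u^j_g$. The adjacency table gives the following values, each up to a factor $1+O(s\,\mathrm{poly}(R))$.

| g | $B_i$ | $C_i$ | X | Y | Z | $Z^\pm$ | $P_i,E^\pm$ | E |
|---|---|---|---|---|---|---|---|---|
| $(\Gamma u^j)_g$ | 1 | 1 | 1 | $-s$ | $-s$ | $-s$ | $s^2$ | $s^2$ |
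| $\Delta_g$ | $s^{-3}$ | $s^{-3}/\pi_i$ | $s^{-1}$ | $s^{-1}$ | $s$ | $s^{-2}$ | $s^{-1}$ | 1 |

This proves (i) for block j.

By construction, $Hu^j$ is supported on the sites $Z_k$ with $k>j$. At these sites, symmetry and induction give

$$(Hu^j)_{Z_k}=\langle u^k,Hu^j\rangle=\langle Hu^k,u^j\rangle=0.$$

So $Hu^j=0$. For $k\ne j$, it follows that $(\Gamma u^j)_{Z_k}=0$. The guards $Z_k^\pm$ have the same row of $\Gamma$ as $Z_k$, so $u^j(Z_k^\pm)=0$. This proves (ii).

*Choice of $\pi$.* Let T map values on $C^j$ to the values of their extension on $C^n$. Let V be the span of $u^k|_{C^n}$ for $k>j$. For each $k>j$, impose three linear conditions on an extension u:

- its sum over the sites strictly between layers A and B of block k is zero;
- its sum over the sites strictly between layers B and C of block k is zero;
- $u|_{C^n}$ is orthogonal to $u^k|_{C^n}$.

There are fewer than N conditions, so the extension u of some unit vector v satisfies them all.

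Fix $k>j$. The sites between B and C act on layer C only through their sum, which is zero. So the equation $Hu=0$ on $C^k$ expresses $Su|_B$ through $u|_{C^k}$ and its extension. This gives $\|u|_B\|\le\mathrm{poly}(n)\|u|_{C^k}\|$. In the equation on B, both sums vanish, and we get a bound of the same form for $u|_A$. The equation on A expresses $Su|_{C^{k-1}}$ through $u|_A$ and its extension. Therefore

$$\|u|_{C^{k-1}}\|\le\mathrm{poly}(n)\,\|u|_{C^k}\|.$$

Iterating gives $\operatorname{dist}(Tv,V)=\|Tv\|\ge\mathrm{poly}(n)^{-n}$. Some $Te_i$ is thus at distance at least $\|Tv\|/\sqrt N$ from V. One of $T\mathbf 1$ and $T(\mathbf 1+e_i)$ is then at least half as far from V.

Choose $\pi$ to maximize $\operatorname{dist}(T\pi,V)$ up to a factor 2. The Gram determinant of the columns in (iii) is the product over j of $s^6\operatorname{dist}(T\pi,V)^2$, which is at least $2^{-\mathrm{poly}(n)}$. The columns have polynomially bounded norms, so (iii) follows. ∎

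**Lemma 2.** *There is a diagonal matrix D with $\langle u^i,Du^j\rangle=Q_{ij}$ for all i, j and $\|D\|\le2^{\mathrm{poly}(n)}\|Q\|$. Both $\Delta$ and D can be computed to q bits in time polynomial in q and the input size.*

*Proof.* A combination u of $u^1,\dots,u^{j-1}$ agrees, to the right of $C^j$, with the extension of $u|_{C^j}$. Hence $\|u|_{C^n}\|\le2R\|u|_{C^j}\|$. By Lemma 1(iii), the matrix $U_j$ with columns $u^i|_{C^j}$, $i<j$, has least singular value at least $2^{-\mathrm{poly}(n)}$.

The entries of D on $C^j$ contribute $U_j^\top(D_gu^j_g)_{g\in C^j}$ to the vector $(\langle u^i,Du^j\rangle)_{i<j}$. Since $|u^j_g|\ge s^3$ on $C^j$, a minimum-norm solution makes this contribution equal to any target, losing a factor $2^{\mathrm{poly}(n)}$ in norm. These entries do not affect products involving $u^k$ with $k>j$.

We can therefore match the off-diagonal entries of Q in the order $j=n,\dots,2$. Finally, $D_{Z_j}$ affects only $\langle u^j,Du^j\rangle$, and we use it to match $Q_{jj}$. All other entries of D are zero.

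The two constructions consist of O(n) stages of linear algebra. In each stage, all quantities and inverses are bounded by $2^{\mathrm{poly}(n)}(1+\|Q\|)$. Errors thus grow by at most an exponential factor in total, and polynomially many extra bits suffice. The same precision suffices to choose each $\pi$. ∎

**The instance.** Take a positive rational $\epsilon$, to be fixed later, and a rational diagonal matrix $\Delta'$ with $\|\Delta'-\Delta-\epsilon D\|\le\epsilon^2$.

Site g receives $w_g$ devices with identical losses. The $n_1=n(N+3)$ sites of types P, E, Y, X, Z receive one each. Each guard receives $M=\lceil2an_1\rceil+3$. Each layer site receives $W=\lceil8a(4nM+n_1)\rceil+9$. The total $m_0=\sum_gw_g$ does not depend on s, so we may take s small relative to any fixed power of $1/m_0$.

Put $\gamma=1-s^3/M$. Let $b_{Z_j}=\epsilon rc_j/\gamma$, and let $b_g=0$ at all other sites. Define the losses by

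$$k_g=\Delta'_gw_g+\sum_h\Gamma_{gh}w_h,\qquad k_g(p_g-y_g)+\sum_{h\ne g}w_h\chi(p_g-p_h)=b_g.\tag{3}$$

For small s and $\epsilon$, we have $|b_g|\le1$, $\Delta'_g>0$, $\Delta'_E\ge1/2$ and $1\le k_g\le\mathrm{poly}(n)$. Stiff sites have $k_g\ge1/(4s)>m_0$.

Let $m=\max\{m_0,\lceil\max_gk_g\rceil\}$. Add $m-m_0$ devices with $h_i=1$ and $y_i=\max_gy_g+3am$. By (3), $|y_g|\le2am$, so Assumption 2 holds. At a stationary point, (1) gives $|\omega_i-y_i|\le am$ for every device. The added devices are then farther than a from the original ones, and we ignore them.

**Lemma 3.** *At every stationary point, the devices of a site g share a value $\omega_g$. Stiff sites satisfy $|\omega_g-p_g|\le\zeta:=8am_0s$, and soft sites satisfy $|\omega_g-p_g|<\tau/2$. For every pair of distinct sites other than $(Z_j,Z_j^\pm)$, the differences $\omega_g-\omega_h$ and $p_g-p_h$ lie in the interior of the same affine piece of $\chi$.*

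*Proof.* Suppose two devices of a stiff site have $\omega_i>\omega_{i'}$. Subtracting their equations (1) gives $0\ge(k_g-m_0)(\omega_i-\omega_{i'})$, which is impossible. Averaging (1) over a site now gives

$$k_g(\omega_g-y_g)+\sum_{h\ne g}w_h\chi(\omega_g-\omega_h)=0.$$

Comparing with (3) yields $|\omega_g-p_g|\le2am_0/k_g\le\zeta$ for stiff g. We take s so small that $\zeta<\sigma/8$ and $m_0\zeta<r/8$.

Now let g be soft, and write $p=p_g$. Its equation is

$$b_g+\Delta'_g(\omega_g-p)+\sum_{h\ne g}w_h\phi_h(\omega_g)=0,\tag{4}$$

where $\phi_h(t)=\Gamma_{gh}(t-p)+\chi(t-\omega_h)-\chi(p-p_h)$. Suppose $|\omega_g-p|\ge\tau/2$, and let e be the sign of $\omega_g-p$. Since $\Gamma_{gh}\in\{0,1\}$, we have $e\phi_h(\omega_g)\ge-2a$ for every h.

Let $\Phi$ be the sum of $w_h\phi_h$ over all layer sites. Exactly 2N of these sites are adjacent to g, and at most 2N lie at a distance in $(1,a)$ from any point. So $\Phi$ is nondecreasing. Also $|\Phi(p)|\le m_0\zeta\le1$.

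Put $o'=o$ if g is an E site, and $o'=o+a$ if it is a Z site. The point p lies between the intervals $[o'+\frac12,o'+\frac34]$ and $[o'+a-\frac34,o'+a-\frac12]$. On both intervals, only one layer is at a distance in $(1,a)$, so $\Phi$ has slope at least NW there.

*Case 1: $\omega_g\notin(o'+\frac12,o'+a-\frac12)$.* Then e times the left side of (4) is at least

$$NW/4-2-2a(4nM+n_1)>0.$$

*Case 2: $\omega_g\in(o'+\frac12,o'+a-\frac12)$.* For each of the two guards h of g, we have $e(\omega_g-\omega_h)\in(\xi,a-\frac32)$, so $e\chi(\omega_g-\omega_h)\ge\frac32$. Their constant terms $\chi(p-p_h)$ cancel. The other two guards in the block are at distance at least $a-1$ from $\omega_g$ and more than a from p, so they have $|\phi_h(\omega_g)|\le1$. All remaining guards contribute zero. Thus e times the left side of (4) is at least

$$3M-2M-2an_1-2>0.$$

Both cases contradict (4), so $|\omega_g-p|<\tau/2$.

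In the layout, distances between stiff sites are at least $\sigma/2$ from every breakpoint of $\chi$. The margin is at least $\tau-2\kappa$ between a soft site and a stiff site other than its guards, and at least 1 between two soft sites. All these pairs therefore stay in their pieces.

It remains to treat the pairs $(E,E^\pm)$. In (4) for $g=E$, the guard terms are zero or have the sign of $\omega_E-p_E$. The other terms in the sum total at most $m_0\zeta$ in absolute value. Hence $|\omega_E-p_E|\le2m_0\zeta<r/4$, and these pairs stay in their pieces too. ∎

**Proof of Proposition 1.** Here $O(\cdot)$ hides factors that are at most exponential in a polynomial of the size of $(Q,c)$ and do not depend on $\epsilon$.

Fix a stationary point and put $x_g=w_g(\omega_g-p_g)$, so that $|x_g|\le1$. Define the gaps to the guards and the resulting forces by

$$G_j^\pm=\pm(\omega_{Z_j^\pm}-\omega_{Z_j}),\qquad \mu_j^\pm=M\big(a-1-\chi(G_j^\pm)\big)\ge0.$$

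Let $I^\pm=\{j:G_j^\pm\le\xi\}$. These sets are disjoint because $G_j^++G_j^-\ge2(r+\xi-\zeta)$. All gaps are less than 1, so $\mu_j^\pm=0$ for $j\notin I^\pm$.

By (3) and Lemma 3, stationarity gives

$$(\Delta'+\Gamma)x+b+\sum_j\Big[\mu_j^+\big(e_{Z_j}-\tfrac1Me_{Z_j^+}\big)-\mu_j^-\big(e_{Z_j}-\tfrac1Me_{Z_j^-}\big)\Big]=0.\tag{5}$$

Taking the inner product with $u^j$ and using Lemma 1, we obtain

$$\epsilon\langle u^j,Dx\rangle+\epsilon rc_j/\gamma+\gamma(\mu_j^+-\mu_j^-)=O(\epsilon^2).\tag{6}$$

At most one of $\mu_j^+$ and $\mu_j^-$ is nonzero, so both are $O(\epsilon)$. Then (5) gives $Hx=O(\epsilon)$. The vector $x-\sum_jx_{Z_j}u^j$ vanishes on the Z sites, so it is $O(\epsilon)$ by (2).

Put $t_j=\gamma x_{Z_j}/r$. Substituting into (6) and into the gaps, and using Lemma 2, gives

$$(Qt+c)_j=-\frac{\gamma^2}{\epsilon r}(\mu_j^+-\mu_j^-)+O(\epsilon),\qquad G_j^\pm=\xi+r(1\mp t_j)+O(\epsilon).$$

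Since $\mu_j^\pm=O(\epsilon)$, the definition of $\chi$ gives $G_j^\pm\ge\max\{0,\xi-O(\epsilon)\}$ for small $\epsilon$. Choose $\epsilon$ so that all errors are small relative to $\eta$. This needs only polynomially many bits, and (a) and (b) follow.

For (c), note that every other device is farther than $\nu$ from $Z_j$ and its guards. If $j\in I^+$, then $0\le G_j^+\le\xi\le\nu$. If $j\in I^-$, then $Z_j^+$ is at distance at least $\xi+2r-2\zeta$ from both $Z_j$ and $Z_j^-$. Given the clusters, let J contain j when $Z_j$ and $Z_j^+$ share a cluster. Given a vector within distance $\kappa=r/4$, let J contain j when the estimated gap $G_j^+$ is at most $\xi+r$.

For (d), a local minimizer is stationary, so the above applies. Suppose $j\notin I^+\cup I^-$, and move x along $u^j$, keeping the devices of each site together. By Lemma 1(ii), the gaps in other blocks do not change. All other pairs of sites lie in the interiors of their pieces. So $m(a-1)F$ is locally quadratic along this line, with second derivative

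$$\langle u^j,(\Delta'+\Gamma)u^j\rangle=\epsilon Q_{jj}+O(\epsilon^2)<0.$$

Hence $\omega$ is not a local minimizer. ∎

**Proof of Theorem 1.** *Part 1.* Start from a quadratic $q(t)$ on $[-1,1]^{n_0}$ as in (F1), and take a small $\delta>0$. For each j and each sign e, add a variable $z_{j,e}$ and the term $-\delta z_{j,e}(et_j-1+\delta)$. Apply Proposition 1 to the enlarged quadratic, whose gradient defines Q and c, with $\eta=\delta^2/2$. Either output in Part 1 yields a set J as in (c).

If the index of $z_{j,e}$ lies in J, it is not in $I^-$. Then (b) gives $et_j\ge1-2\delta$.

Otherwise that index is not in $I^+$, and (b) gives $et_j\le1-\delta/2<1-\eta$. Then $j\notin I^e$ by (a). The added terms change the j-th partial derivative by at most $3\delta$, so (b) gives $e\,\partial_jq(t)\ge-4\delta$.

Thus t satisfies the following linear system up to error $4\delta$:

$$|t_j|\le1,\qquad et_j=1\ \text{ if the index of }z_{j,e}\text{ is in }J,\qquad e\,\partial_jq(t)\ge0\ \text{ otherwise}.$$

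Its coefficients do not involve $\delta$. For exponentially small $\delta$, (F4) yields an exact solution, and every exact solution is a KKT point of q.

*Part 2.* Let $\Omega$ be the weight matrix of a graph as in (F2). Apply Proposition 1 with $Q=\Omega-\frac12I$, $c=0$ and $\eta=1/(4+4\|Q\|_\infty)$, where $\|Q\|_\infty$ is the largest absolute row sum. At a local minimizer, (c) and (d) give $J=I^+$ and $[n]\setminus J=I^-$.

Let $z\in\{\pm1\}^n$ be the sign vector of J. By (a) and (b), $z_j(Qz)_j\le1/4$, so $z_j(\Omega z)_j\le3/4$. This integer is the gain from moving vertex j across the cut. It is therefore at most zero, and the cut is locally maximal.

*Part 3.* Suppose $\|\nabla F(\omega)\|\le\varepsilon$. For each pair of devices, record a closed affine piece of $\chi$ containing their difference. Requiring all differences to lie in these pieces and the gradient to vanish gives a linear system of polynomial bit size. For exponentially small $\varepsilon$, (F4) yields an exact stationary point. So the exact and approximate problems are equivalent, and both are CLS-hard by Part 1.

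For membership, F is an explicit piecewise quadratic with a Lipschitz gradient. Apply (F3) on the box $|\omega_i-y_i|\le(\lambda+1)/h_i$. On each face, the outward derivative of F is at least 1. So for $\varepsilon<1$, an ε-KKT point is interior and ε-stationary. ∎

## Results and Conclusions

**Consequences for FPFC.** Unless CLS = FP, no acceleration, initialization or change of solver can reduce the total work under Assumptions 1–2 to a polynomial in the input size and log(1/ε). Nor can a polynomial-time method skip ahead to the clusters that a convergent run would report.

The hardness carries over to every dimension d. Use the losses $\frac{h_i}2\|\omega_i-y_ie_1\|^2$, and let $\omega_i^\perp$ be the part of $\omega_i$ orthogonal to $e_1$. Pairing the stationarity equations with $\omega^\perp$ gives $\sum_ih_i\|\omega_i^\perp\|^2\le0$, so all stationary points lie on the first axis.

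**Scope.** The bounds concern computation rather than communication, since each device could upload its two coefficients at once. They are worst-case bounds and use coefficients with polynomially many bits. Some small curvatures are necessary, because F is strongly convex when every $h_i>1/(a-1)$. Future work may consider $2<a\le3$, larger thresholds $\nu$, equal curvatures, and randomly perturbed data.
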